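# Worst-Case Gaps of Extended Formulations for the Cumulative Travelling Salesman Problem with Asymmetric Metric Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Godinho, Gouveia and Pesneau proposed two compact models for the Time-Dependent Travelling Salesman Problem. The All-k model has, for each node, a circuit subproblem in which that node is visited exactly once. The E-All-k model adds linear ordering equalities. In their experiments on the cumulative problem, both models had linear programming gaps close to zero. We ask how large these gaps can be when the costs are nonnegative, satisfy the triangle inequality and may be asymmetric. For All-k, the worst-case ratio between the optimum and the linear programming bound is Θ(log n / log log n). It keeps this order even if we add, for every set of at most √n nodes, a subproblem visiting each node of the set exactly once. For E-All-k, the ratio is bounded by an absolute constant. We explain the difference by a family of inequalities in the natural variables that follows from the ordering equalities.

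## 1. Introduction

Let $G=(V,A)$ be the complete directed graph on $V=\{1,\dots,n\}$. Node 1 is the depot and the other $N=n-1$ nodes are customers. Throughout the paper the arc costs $c_{ij}$ are nonnegative and satisfy the triangle inequality, and we put $c_{ii}=0$. They need not be symmetric. In the Cumulative Travelling Salesman Problem (CTSP), also called the directed latency problem, arc $(i,j)$ costs $(n-h)c_{ij}$ when it is in position $h$ of the tour. Thus a tour costs the sum of the arrival times at the customers, and the return to the depot is free.

The CTSP is a special case of the Time-Dependent Travelling Salesman Problem, whose standard model, PQ, is due to Picard and Queyranne (1978). Abeledo et al. (2010) strengthened PQ with lifted subtour elimination constraints, which Soulignac (2026) has recently generalized. Godinho et al. (2014) strengthened it with additional variables, obtaining the models Single(k), All-k and E-All-k. On their groups of CTSP instances, the average gap is at most 1.16% for All-k and at most 0.26% for E-All-k. These figures suggest that the second model is a small refinement of the first. We show that in the worst case it is not.

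Worst-case results for the CTSP come from the literature on approximation algorithms. For symmetric costs, Chaudhuri et al. (2003) obtained the factor 3.59, and Post and Swamy (2015) obtained it relative to a linear program. The asymmetric case was introduced by Nagarajan and Ravi (2008). Friggstad et al. (2013) proved a ratio of $O(\log n)$ for a relaxation with flow and ordering variables. This is the best published bound we know for a polynomial size relaxation of the asymmetric problem. Friggstad and Swamy (2022) obtained a constant factor in quasi-polynomial time, and Blauth and Mousavi (2025) did so in polynomial time. Both algorithms add guessed information about an optimal tour to a linear program, so neither bounds the gap of a relaxation.

Our results are summarized in Table 1. The model All(r), defined in Section 2, extends All-k from single customers to all sets of at most $r$ customers.

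| Model | Worst-case ratio | Proved in |
|---|---|---|
| PQ, Single(k) | infinite for $n\ge 6$ | Proposition 2.1 |
| All-k | $\Theta(\log n/\log\log n)$ | Corollary 6.1 |
| All(r), $1\le r\le\sqrt n$ | $\Theta(\log n/\log\log n)$ | Corollary 6.1 |
| E-All-k | $O(1)$ | Proposition 6.2 |

Table 1 – Worst-case ratios for the CTSP under the triangle inequality.

Thus $O(n^2)$ ordering equalities achieve what superpolynomially many stronger circuit subproblems do not. The lower bound is proved in Section 3. Section 4 derives the inequalities that distinguish the two models, Section 5 gives a rounding procedure, and Section 6 applies it to each model.

For a model P, we write $P_L$ for its linear programming relaxation and $v(P_L)$ for the value of that relaxation. OPT is the cost of an optimal tour. The worst-case ratio $\Gamma_n(P)$ is the least $\Gamma$ such that $\mathrm{OPT}\le\Gamma\,v(P_L)$ on all instances with $n$ nodes, and is infinite if there is none. The sets of arcs leaving and entering $B\subseteq V$ are $\delta^+(B)$ and $\delta^-(B)$. For a vector $x$ on $A$ we write $c(x)=\sum c_{ij}x_{ij}$.

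## 2. Formulations for the CTSP – From PQ to E-All-k

An *n-circuit* is a closed walk with $n$ arcs that meets the depot only at its ends. It may repeat customers. Its last arc is free, so we record only the positions $h=1,\dots,N$. An n-circuit is then a path in a layered graph that has one copy of each customer for each position.

Let $z^h_{ij}\ge0$ be the flow on arc $(i,j)$ in position $h$, and let $z^h$ be the corresponding vector on $A$. We write

$$y_j^h=\sum_i z_{ij}^h,\qquad y_j(h,h']=\sum_{h<g\le h'}y_j^g,\qquad \mathrm{cost}(z)=\sum_{h=1}^N (n-h)\,c(z^h).$$

The relaxation $PQ_L$ minimizes $\mathrm{cost}(z)$ over the convex combinations $z$ of n-circuits that satisfy $y_j(0,N]=1$ for every customer $j$.

A *commodity* for customer $k$ is a unit flow $f^k$ in the layered graph, from the depot to the copies of $k$, such that

$$0\le f^k\le z,\qquad f^k=z \text{ on arcs entering } k,\qquad f^k=0 \text{ on arcs leaving } k.$$

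The vectors $f^k$ and $z-f^k$ are the variables $z1$ and $z2$ of Godinho et al. (2014). The flow $z-f^k$ starts at the copies of $k$ and never returns to $k$. A commodity for $k$ exists exactly when $z$ is a convex combination of n-circuits that visit $k$ once.

Single(k) adds one commodity to PQ, and All-k adds a commodity for every customer. For $j\neq k$, let $F_j^k$ be the total flow of $f^k$ into the copies of $j$. In an integer solution it indicates that $j$ precedes $k$. The E-All-k model is All-k together with

$$F_j^k+F_k^j=1\qquad\text{for all customers } j\ne k. \tag{LO}$$

There is another natural way to strengthen All-k. Let $\text{All}(r)_L$ be $PQ_L$ with the following requirement: for every set $Q$ of at most $r$ customers, $z$ is a convex combination of n-circuits that visit each node of $Q$ exactly once. For a single set $Q$, this is akin to the partial elementarity of Desaulniers et al. (2008). All(1) gives the same bound as All-k, and All(N) gives the convex hull of the tours.

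The weakest models are easily dealt with.

**Proposition 2.1** – Let $n\ge6$. If the commodities of four fixed customers are omitted from All-k, the worst-case ratio is infinite. In particular, this holds for PQ and Single(k).

*Proof:* Split the four customers into two pairs. Give cost 1 to every arc that leaves a pair and cost 0 to all other arcs. The triangle inequality holds. Every tour leaves a pair before reaching its last customer, so $\mathrm{OPT}\ge1$. For each pair, take an n-circuit that visits the other $N-4$ customers and then alternates within the pair for four positions. The average of these two circuits is feasible and costs 0. Δ

## 3. A Lower Bound – The All-k and All(r) Models

In the instance below the customers form levels. Moving up is free, and moving down is more expensive the higher it starts. Two customers lie below the depot, so every tour must descend, and all higher levels wait while it does. In the fractional solution, a small part of the flow stays behind and descends only when few positions remain.

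**Proposition 3.1** – Let $t$ be the largest integer with $t^{3t}\le N$, and suppose that $t\ge6$. Then $\Gamma_n(\text{All}(r))\ge t/8$ for $1\le r\le t^{2t-2}$.

*Proof:* We proceed in four steps.

**i) The instance.** Put $\nu_0=1$ and $\nu_j=t^{3t-j}$ for $j=1,\dots,t+1$. Level $j$ contains two disjoint sets $X_j$ and $Y_j$ of $\nu_j$ customers each. This uses at most $t^{3t}$ customers. The remaining customers, called *fillers*, are placed at level 1, and so is the depot.

An arc from level $j$ to a strictly lower level costs $d_j$, where $d_j=1/\nu_{j+1}$ for $1\le j\le t$ and $d_{t+1}=1$. All other arcs cost 0. A walk from level $j$ to a lower level contains a descent from some level $j'\ge j$, and $d_{j'}\ge d_j$. Hence the triangle inequality holds.

Take any tour, and let $j$ be the highest level it reaches before its first visit to level 0. When it first descends from level $j$, it has visited neither level 0 nor any level above $j$. That arc therefore has weight at least $2\nu_{j+1}$ if $j\le t$, and at least 2 if $j=t+1$. Thus $\mathrm{OPT}\ge2$.

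**ii) The schedules.** All our circuits begin by visiting the fillers in a fixed order. The remaining positions are grouped into *rounds* of two. A round at level $j$ visits a node of $X_j$ and then a node of $Y_j$. With $T_j=\nu_1+\dots+\nu_j$, there are $R=T_{t+1}+1$ rounds. For $j=1,\dots,t$ define the integers

$$E_j=(1-5/t)\,\nu_{j+1},\qquad a_j=T_j-E_j/t,\qquad e_j=a_j+E_j+j-1,$$

and put $a_0=0$ and $a_{t+1}=R$. These definitions give

$$a_j-a_{j-1}\le \nu_j+\nu_j/t\ \ (j\ge1),\qquad a_j-a_{j-1}\ge\nu_j\ \ (j\ge2),\qquad e_j-a_j\le\nu_j/t\ \ (j\le t).$$

The *base schedule* is at level $j$ in rounds $a_{j-1}+1,\dots,a_j$. For $i=1,\dots,t$, *schedule $i$* differs from it in two ways. It stays at level $i$ in rounds $a_i+1,\dots,e_i$, and it is at level 0 in round $e_i+1$.

Let $I_1=\{1,\dots,a_1\}$, and let $I_j=\{e_{j-1}+2,\dots,a_j\}$ for $j\ge2$. We have $|I_1|\ge\nu_1-\nu_1/t^2$, and $|I_j|\ge5\nu_j/t-t$ for $j\ge2$. In both cases

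$$|I_j|\ge 4\nu_j/t+2. \tag{S1}$$

In particular $e_i+1<a_{i+1}$, and all $t$ schedules are at level $j$ throughout $I_j$.

Let $L_{ij}$ be the number of rounds that schedule $i$ spends at level $j\ge1$. Then

$$L_{ij}\le\nu_j+2\nu_j/t,\qquad \frac1t\sum_{i=1}^t L_{ij}=\nu_j. \tag{S2}$$

The inequality follows from the bounds above. For the equality, count the rounds that the $t$ schedules together spend at levels $1,\dots,j$. For $j\le t$ there are $ta_j+(e_j-a_j)-(j-1)=tT_j$ of them. For $j=t+1$ there are $t(R-1)=tT_{t+1}$.

**iii) The fractional solution.** Choose one of the $t$ schedules uniformly. Fill each position independently with a uniform node of the set $X_j$ or $Y_j$ that the schedule prescribes. Consecutive positions use disjoint sets, so the result is an n-circuit. Let $z$ be its expected incidence vector.

Schedule $i$ descends only once, at the start of round $e_i+1$, and that arc has weight $2(R-e_i)$. Moreover,

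$$R-e_i\le 1+\sum_{j>i+1}\nu_j+\frac{6\nu_{i+1}}t\le\frac{8\nu_{i+1}}t .$$

Since $d_i=1/\nu_{i+1}$, we obtain $\mathrm{cost}(z)\le16/t$.

**iv) Feasibility.** Fix a set $Q$ of at most $t^{2t-2}$ customers. We construct a random n-circuit with expectation $z$ that visits each node of $Q$ exactly once. Taking $Q$ to be a single customer will also give $y_j(0,N]=1$.

By (S1), for each $j\ge1$ we can choose two *windows* $W(X_j),W(Y_j)\subseteq I_j$ of $2\nu_j/t$ rounds each. We choose them to avoid the first and last round of $I_j$, with all of $W(X_j)$ before all of $W(Y_j)$. For $Z\in\{X_j,Y_j\}$ and a round $\tau$ in which schedule $i$ is at level $j$, put

$$\theta(i,Z,\tau)=\begin{cases}\dfrac1{\nu_j}+\dfrac{1-L_{ij}/\nu_j}{2\nu_j/t}&\text{if }\tau\in W(Z),\\[2mm] \dfrac1{\nu_j}&\text{otherwise.}\end{cases}$$

For fixed $i$ and $Z$ these numbers sum to 1. By (S2) they are nonnegative, and for $\tau\in W(Z)$ their average over $i$ is $1/\nu_j$.

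Let $q=|Q\cap Z|$. Since $q\le\nu_j/t$, we have $q\theta\le1/t+1/2\le1$. A vector with entries in $[0,1]$ and integer sum $q$ is a convex combination of 0–1 vectors with sum $q$. Hence there is a random set of exactly $q$ rounds that contains each round $\tau$ with probability $q\,\theta(i,Z,\tau)$.

Now choose $i$ uniformly and, given $i$, treat the sets $Z$ independently. For each $Z$, draw such a set of $q$ rounds, and assign the nodes of $Q\cap Z$ to their $Z$-positions in uniformly random order. Fill the other $Z$-positions with uniform nodes of $Z\setminus Q$. Fillers and nodes of level 0 are visited once by every schedule. So the resulting circuit visits each node of $Q$ exactly once.

Given $i$, the distribution of the $Z$-node of round $\tau$ is an affine function of $\theta(i,Z,\tau)$, and it is uniform on $Z$ when $\theta=1/\nu_j$. Given $i$, the nodes in two consecutive positions are also independent, because they belong to different sets.

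Call the $Z$-position of round $\tau$ *modified* if $\tau\in W(Z)$, and consider two consecutive positions. If neither is modified, their joint distribution is the same as in step iii). If one is modified, the choice of the windows ensures that the other is not, and that both lie in rounds of the same $I_j$. The unmodified node is then uniform for every $i$, and the modified node becomes uniform after averaging over $i$. So the joint distribution is again that of step iii).

The expectation of the circuit is therefore $z$. Hence $z$ is feasible for $\text{All}(r)_L$, and the ratio is at least $2/(16/t)=t/8$. Δ

We have $t=\Theta(\log n/\log\log n)$. Since $n\le(t+1)^{3t+3}$, we also have $\sqrt n\le t^{2t-2}$ for large $n$. This gives

**Corollary 3.1** – $\Gamma_n(\text{All}(r))=\Omega(\log n/\log\log n)$, uniformly for $1\le r\le\sqrt n$.

## 4. Inequalities in the Natural Variables – The Lag of a Set

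The solution of Section 3 relies on flow that enters a large set of customers too late to visit them all. We now measure this defect. For $B\subseteq V$ and $0\le h\le N$, let

$$\mathrm{out}_h(B)=\sum_{g\le h}z^g(\delta^+(B)),\qquad \mathrm{in}_h(B)=\sum_{g\le h}z^g(\delta^-(B)).$$

Let $\beta_h(B)=\sum_{j\notin B}y_j^h$ be the flow that is outside $B$ after $h$ arcs. We put $\beta_0(B)=0$ if $B$ contains the depot, and $\beta_0(B)=1$ otherwise. The *lag* of $B$ is

$$\ell_h(B)=\max\{0,\ \beta_h(B)-\mathrm{out}_h(B)\}=\max\{0,\ \beta_0(B)-\mathrm{in}_h(B)\}.$$

The two expressions agree by flow conservation. The lag is nonincreasing in $h$, and it is zero if $B$ contains the depot. The lifted subtour elimination constraints of Abeledo et al. (2010) state that $\ell_h(B)=0$ whenever $|B|>N-h$. The All-k model gives the following weaker bounds.

**Proposition 4.1** – Let $z$ be feasible for $\text{All-k}_L$, let $B\subseteq V$, and let $v$ be a customer.

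a) If $v\in B$ and $1\notin B$, then $\mathrm{in}_h(B)\ge y_v(0,h]$.

b) If $v\in B$, then $y_v(h,N]\ge\ell_h(B)$. Consequently $|B|\,\ell_h(B)\le N-h$.

c) If $v\notin B$ and $h<h'$, then $y_v(h,h']\le\ell_h(B)+\mathrm{out}_{h'}(B)$.

*Proof:* Decompose $f^v\le z$ into paths from the depot to the copies of $v$. The paths ending by position $h$ have weight $y_v(0,h]$ and must enter $B$. This proves a).

Part b) is trivial if $1\in B$. Otherwise a) gives $y_v(h,N]\ge1-\mathrm{in}_h(B)$. The second claim follows by summing over $v\in B$.

For c), a path that ends in a position of $(h,h']$ is either outside $B$ after $h$ arcs, or leaves $B$ in a position of $(h,h']$. These paths therefore have weight at most $\beta_h(B)+\mathrm{out}_{h'}(B)-\mathrm{out}_h(B)$. Δ

With the ordering equalities, a large set can lag only if some flow leaves it. Moreover, flow that leaves late has only a quadratically small effect.

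**Proposition 4.2** – Let $z$ be feasible for $\text{E-All-k}_L$. Let $B$ be a set of $b$ customers, and let $0\le m\le b-2$. Then

$$\binom{b-m}{2}\,\ell_{N-m}(B)\ \le\ \sum_{g=1}^N\binom{\min\{b,\,n-g\}+1}{2}\,z^g(\delta^+(B)). \tag{Lag}$$

*Proof:* For $u\in B$ and a customer $j\ne u$, let $\pi_h^u(j)$ be the flow of $z-f^u$ that enters $j$ in position $h$. Put $\pi^u_h(u)=y_u^h$. Thus $\pi_h^u$ describes the flow that has already visited $u$, and $\sum_j\pi_h^u(j)=y_u(0,h]$. Let

$$H_h=\sum_{u\in B}\sum_{j\in B}\pi_h^u(j)\ \ge 0.$$

We have $\sum_h\pi^u_h(u)=1$, and $\sum_h\pi_h^u(j)=1-F_j^u$ for $j\ne u$. By (LO), each unordered pair of nodes of $B$ contributes exactly 1 to $\sum_hH_h$. Therefore

$$\sum_{h=1}^N H_h=b+\binom b2=\binom{b+1}2. \tag{H1}$$

We now bound the last $b$ terms from below. For $\tau=0,\dots,b-1$, write $\beta(\tau)$, $o(\tau)$ and $\ell(\tau)$ for the values of $\beta_h(B)$, $\mathrm{out}_h(B)$ and $\ell_h(B)$ at $h=N-\tau$. Put $\mu(\tau)=\min\{\beta(\tau),o(\tau)\}$, so that $\beta(\tau)=\ell(\tau)+\mu(\tau)$.

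For each $u\in B$, the part of $\pi^u_{N-\tau}$ outside $B$ is at most $\beta(\tau)$, because $z-f^u\le z$. It is also at most $o(\tau)$, because this flow started inside $B$. Furthermore,

$$\sum_{u\in B}y_u(0,N-\tau]=b-\sum_{\tau'<\tau}\bigl(1-\beta(\tau')\bigr).$$

It follows that

$$H_{N-\tau}\ \ge\ b-\tau+\sum_{\tau'<\tau}\beta(\tau')-b\,\mu(\tau). \tag{H2}$$

Add (H2) over $\tau=0,\dots,b-1$ and compare with (H1). The terms $b-\tau$ sum to exactly $\binom{b+1}2$, so

$$\sum_\tau(b-1-\tau)\,\beta(\tau)\le b\sum_\tau\mu(\tau).$$

Substituting $\beta=\ell+\mu$ gives

$$\sum_\tau(b-1-\tau)\,\ell(\tau)\ \le\ \sum_\tau(\tau+1)\,\mu(\tau)\ \le\ \sum_\tau(\tau+1)\,o(\tau).$$

Since $\ell(\tau)\ge\ell(m)$ for $\tau\ge m$, the left side is at least $\binom{b-m}2\ell(m)$. An arc in position $g$ is counted in $o(\tau)$ exactly when $\tau+1\le n-g$. So the right side equals the right side of (Lag). Δ

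## 5. Rounding a Fractional Solution

We use two known results. The first builds on Svensson et al. (2020) and Köhne et al. (2020).

**(R1)** (Friggstad and Swamy (2022).) There is an absolute constant $\gamma$ with the following property. Let $x$ be a rational unit flow, possibly containing cycles, between two nodes of an asymmetric metric, and let $T$ be a set of other nodes. Suppose that $x(\delta^-(B))\ge2/3$ for every set $B$ that meets $T$ and avoids the two end nodes. Then a path between the end nodes that visits $T$ and has length at most $\gamma\,c(x)$ can be found in polynomial time.

In the arXiv version of their paper, this is Theorem 1.3 with $\rho=2/3$, combined with the splitting-off step in the proof of Lemma 2.3.

**(R2)** (Asinowski et al. (2013), Corollary 4.1.) A finite set of points in the plane can be coloured with $S$ colours, in polynomial time, so that every region $[a,a']\times(-\infty,b]$ containing at least $3S-2$ points contains all the colours.

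As in the earlier algorithms for directed latency, we build one path for each of a logarithmic number of stages and then join the paths. As in Blauth and Mousavi (2025), each stage halves the number of remaining positions. The difficulty lies in joining the paths. We do this by placing all nodes in one order in which moving forward is cheap, and selecting the backward moves with (R2).

Let $N\ge2$, $S=\lceil\log_2N\rceil+1$ and $m_s=2^{S-s}$. Put $h_0=0$, $h_S=N$, and $h_s=N-m_{s+1}$ for $1\le s<S$. *Stage $s$* consists of the positions in $(h_{s-1},h_s]$. We have $N-h_{s-1}\le m_s$, and every position $g$ of stage $s$ has weight $n-g>m_s/2$. Hence the vectors $x_s=\sum_{g\le h_s}z^g$ satisfy

$$\sum_{s=1}^S m_s\,c(x_s)\le4\,\mathrm{cost}(z). \tag{Sum}$$

Fix integers $K\ge1$ and $J\ge0$. A set is *$s$-large* if it contains the depot or has at least $Km_s$ nodes. We say that nonnegative vectors $\bar x_1,\dots,\bar x_S$ on $A$ form a *$(K,J)$-cover* of $z$ if

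$$y_v(h_{a-1},h_b]\ \le\ \frac1{12}+\sum_{s=a}^{\min\{b+J,\,S\}}\bar x_s(\delta^+(B_s)) \tag{Cov}$$

for every customer $v$, all $1\le a\le b\le S$, and every choice of $s$-large sets $B_s\subseteq V\setminus\{v\}$.

**Proposition 5.1** – Given a rational solution $z$ of $\text{All-k}_L$ and a rational $(K,J)$-cover of $z$, one can find in polynomial time a tour of cost at most

$$(K+6\cdot2^J)\Bigl(16\gamma\,\mathrm{cost}(z)+48\sum_s m_s\,c(\bar x_s)\Bigr).$$

*Proof:* For a customer $v$, let $\alpha(v)$ be the first stage $s$ with $y_v(0,h_s]\ge2/3$, and let $\omega(v)$ be the first with $y_v(0,h_s]\ge5/6$. Then $y_v(h_{\alpha(v)-1},h_{\omega(v)}]\ge1/6$. The *range* of $v$ is the set of stages $\alpha(v),\dots,\min\{\omega(v)+J,S\}$.

**i) One path for each stage.** Let $V_s$ consist of the depot and the customers with $\alpha(v)\le s$. Thus $V_0=\{1\}$ and $V_S=V$.

Add an artificial end node, with cost 0 on its entering arcs and cost $\max c_{ij}$ on its leaving arcs. This preserves the triangle inequality. Extend $x_s$ to a unit flow from the depot to this node. By Proposition 4.1 a) and (R1), there is a path $P_s$ that starts at the depot, visits $V_s$, and has length $p_s\le\gamma\,c(x_s)$. Put $\Lambda_s=p_1+\dots+p_s$ and $\Lambda_0=0$.

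**ii) One order for all stages.** We construct a linear order $\prec$ on $V$, with the depot first, such that

$$c_{uw}\le\Lambda_s\qquad\text{whenever } u,w\in V_s \text{ and } u\preceq w. \tag{Ord}$$

Suppose that $V_{s-1}$ has been ordered. Call its nodes old, and call the other nodes of $V_s$ new. For a new node $w$, let $\lambda(w)$ be the $\prec$-last of the old nodes that precede $w$ on $P_s$. Insert the new nodes with the same value of $\lambda$ directly after that old node, in their order on $P_s$.

Now let $u\prec w$ in $V_s$.

- If both are old, then $c_{uw}\le\Lambda_{s-1}$.
- If $u$ is old and $w$ is new, then $u\preceq\lambda(w)$, so $c_{uw}\le\Lambda_{s-1}+p_s$.
- If $u$ is new, then every node that precedes $u$ on $P_s$ also precedes it in $\prec$, because $\lambda$ is nondecreasing along $P_s$. So $w$ follows $u$ on $P_s$, and $c_{uw}\le p_s$.

This proves (Ord).

**iii) Customers held in reserve.** Let $U_s$ consist of the $\prec$-last $Km_s$ customers of $V_{s-1}$. If $V_{s-1}$ has fewer customers than that, let $U_s=V_{s-1}$. In both cases $U_s$ is $s$-large. Let $q_s$ be the $\prec$-first node of $U_s$. Since $V_s$ grows and $m_s$ decreases, $q_1\preceq\dots\preceq q_S$. Let $q_{S+1}$ be a symbol placed after all nodes.

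Let $\varphi_s(w)=\min_{u\in U_s}c_{uw}$. For a customer $v\prec q_s$, define

$$\kappa_s(v)=\min\{\bar x_s(\delta^+(B)):\ U_s\subseteq B\subseteq V\setminus\{v\}\}.$$

If $v\prec q_{\alpha(v)}$, then $\kappa_s(v)$ is defined throughout the range of $v$. Applying (Cov) to the minimizing sets gives

$$\sum_{s\text{ in the range of }v}\kappa_s(v)\ge\frac1{12}. \tag{K1}$$

For $\rho\ge0$, let $B_{s,\rho}=\{w:\varphi_s(w)\le\rho\}$. This set contains $U_s$, so $\kappa_s(v)\le\bar x_s(\delta^+(B_{s,\rho}))$ whenever $\varphi_s(v)>\rho$. Since $\varphi_s(j)-\varphi_s(i)\le c_{ij}$, we also have

$$\int_0^\infty\bar x_s(\delta^+(B_{s,\rho}))\,d\rho\le c(\bar x_s). \tag{K2}$$

**iv) Choosing the backward moves.** Let $M=48S$. For each stage $s$ and each $i=1,\dots,M$, let $w(s,i)$ be the $\prec$-first customer $v\in V_s$ with $v\prec q_s$ and $\kappa_s(v)\ge i/M$, if there is one. For each such pair $(s,i)$, create a point whose first coordinate is $s$ and whose second is the rank of $w(s,i)$ in $\prec$. Give it the price $m_s\varphi_s(w(s,i))$.

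If $\varphi_s(w(s,i))>\rho$, then $i\le M\,\bar x_s(\delta^+(B_{s,\rho}))$. Counting these indices $i$, integrating over $\rho$ and using (K2), we see that the total price is at most $M\sum_sm_sc(\bar x_s)$.

Let $v$ be a customer with $v\prec q_{\alpha(v)}$. Consider the points whose stage is in the range of $v$ and whose rank is at most that of $v$. By (K1), their number is at least

$$\sum_{s\text{ in the range of }v}\bigl\lfloor M\min\{1,\kappa_s(v)\}\bigr\rfloor\ \ge\ M/12-S=3S.$$

These are the points in a region of the kind considered in (R2). Coinciding coordinates can be separated by a small perturbation, after enlarging each region by $1/2$. Colour the points with $S$ colours by (R2), and keep the colour class of least price. This class meets the region of every such $v$.

Let $\sigma_s$ be the $\prec$-first node among the kept points of stage $s$, or $q_s$ if there are none. Then $\sigma_s\in V_s$ and $\sigma_s\preceq q_s$. Since $\varphi_s(q_s)=0$,

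$$\sum_sm_s\,\varphi_s(\sigma_s)\le48\sum_sm_s\,c(\bar x_s). \tag{K3}$$

Moreover, every customer $v$ has a stage $s$ in its range with $\sigma_s\preceq v$. If $v\prec q_{\alpha(v)}$, this follows from the colouring. Otherwise $s=\alpha(v)$ will do.

**v) The tour.** For $s=1,\dots,S$, *sweep $s$* visits, in their order on $P_s$, the unvisited customers $v\in V_s$ with $\sigma_s\preceq v\prec q_{s+1}$.

Before sweep $s$, the tour is at a node $e\in V_{s-1}$ with $e\preceq q_s$. By (Ord), every node of $U_s$ can be reached from $e$ at cost at most $\Lambda_{s-1}$. Hence $c_{e\sigma_s}\le\Lambda_{s-1}+\varphi_s(\sigma_s)$. Going from $\sigma_s$ to the first customer of the sweep costs at most $\Lambda_s$, and the rest of the sweep costs at most $p_s$. By the triangle inequality, sweep $s$ adds length at most $2\Lambda_s+\varphi_s(\sigma_s)$.

Let $v$ be a customer, and let $s_0$ be a stage in its range with $\sigma_{s_0}\preceq v$. If $v$ is unvisited after sweep $s_0$, then $q_{s_0+1}\preceq v$, and hence $\sigma_{s_0+1}\preceq v$. Repeating this argument shows that $v\in U_s$ for every $s>s_0$ such that $v$ is unvisited before sweep $s$. It also shows that $v$ is visited by the end, since $v\prec q_{S+1}$.

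Thus a customer that is unvisited before sweep $s$ either lies in $U_s$ or has $\omega(v)\ge s-J$. There are at most $Km_s$ customers of the first kind. There are at most $6\cdot2^Jm_s$ of the second kind. Indeed, if $s-J\le1$ then $N\le2^Jm_s$. Otherwise each of them has $y_v(h_{s-J-1},N]>1/6$, and these values sum to at most $m_{s-J}=2^Jm_s$.

The weight of an arc is the number of customers still unvisited when the arc is started. So the tour costs at most

$$(K+6\cdot2^J)\sum_sm_s\bigl(2\Lambda_s+\varphi_s(\sigma_s)\bigr).$$

By (Sum), $\sum_s2m_s\Lambda_s\le4\sum_sm_sp_s\le16\gamma\,\mathrm{cost}(z)$. Together with (K3), this gives the stated bound. Each $\kappa_s(v)$ is a minimum cut, so all steps take polynomial time. Δ

## 6. Upper Bounds – The All-k and E-All-k Models

It remains to find covers. For All-k, Proposition 4.1 bounds the lag of an $s$-large set by $1/K$ at the start of stage $s$. Adding these errors over all stages would require $K$ of order $\log n$. To match Corollary 3.1, we show that either the error of a stage is much smaller, or a single error accounts for about $\log K$ stages.

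**Proposition 6.1** – $\Gamma_n(\text{All-k})=O(\log n/\log\log n)$.

*Proof:* Let $z$ be a rational optimal solution of $\text{All-k}_L$, with $n$ large. Let $J$ be the least integer with $4^J\ge200S/\log_2S$, and put $D=2^J$ and $K=D^2$. We show that the vectors $\bar x_s=3x_s$ form a $(K,J)$-cover.

Fix $v$, $a$, $b$ and sets $B_s$ as in (Cov), and write $o_s=\mathrm{out}_{h_s}(B_s)=x_s(\delta^+(B_s))$. Take a stage $s$ with $a\le s\le b$, and put $h=h_{s-1}$ and $s'=s+J$. There are three cases.

*Case 1: $s'>S$.* Here $m_s<D$ and $m_S=1$. Proposition 4.1 b) gives $\ell_h(B_S)\le m_s/K\le1/D$. By part c),

$$y_v(h,N]\le o_S+1/D.$$

*Case 2: $s'\le S$, and $B_{s'}$ contains the depot or has at least $Km_s/2$ nodes.* Then $\ell_h(B_{s'})\le2/K$, so

$$y_v(h,h_{s'}]\le o_{s'}+2/K.$$

*Case 3: otherwise.* We claim that

$$y_v(h,h_s]\le o_s+o_{s'}+4/D^3.$$

By Proposition 4.1 c), it suffices to show that $\ell_h(B_s)\le o_{s'}+4/D^3$. We may assume that $1\notin B_s$. Then $B_s\setminus B_{s'}$ has at least $Km_s/2$ customers, and part b) gives

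$$\frac{Km_s}2\,\ell_h(B_s)\le\sum_{u\in B_s\setminus B_{s'}}y_u(h,N]\le\sum_{g>h}\beta_g(B_{s'}).$$

There are at most $m_s$ positions $g\in(h,h_{s'}]$. For each of them,

$$\beta_g(B_{s'})\le\ell_h(B_{s'})+o_{s'}\le\frac{m_s}{Km_{s'}}+o_{s'}=\frac1D+o_{s'}.$$

There are at most $m_{s'}=m_s/D$ later positions, and each contributes at most 1. Therefore $\ell_h(B_s)\le(2/K)(2/D+o_{s'})$, which proves the claim.

Now start at $s=a$ and apply the appropriate case. Stop after Case 1, advance by $J+1$ stages after Case 2, and advance by one stage after Case 3. Continue while $s\le b$. The intervals of positions obtained cover $(h_{a-1},h_b]$.

Each value $o_i$ is used at most three times: once with $i=s$, once with $i=s'$, and once in Case 1. Case 2 occurs at most $S/(J+1)$ times. Thus

$$y_v(h_{a-1},h_b]\le3\sum_{s=a}^{\min\{b+J,S\}}o_s+\frac1D+\frac{2S}{(J+1)K}+\frac{4S}{D^3}.$$

For large $S$ we have $J+1\ge\frac14\log_2S$, so the middle error term is at most $1/25$. The other two tend to zero. Hence (Cov) holds for large $n$.

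By (Sum) and Proposition 5.1, $\mathrm{OPT}\le(K+6D)(16\gamma+576)\,\mathrm{cost}(z)$. Since $K=O(S/\log S)$, the result follows. Δ

As All(r) is at least as strong as All-k, Corollary 3.1 and Proposition 6.1 give

**Corollary 6.1** – $\Gamma_n(\text{All-k})=\Theta(\log n/\log\log n)$. The same holds for All(r), uniformly for $1\le r\le\sqrt n$.

Asymmetry is needed for this growth. With symmetric costs we may simply follow $P_1,\dots,P_S$ in turn. Stage $s$ then adds length at most $p_{s-1}+p_s$, where $p_0=0$, while at most $3m_s$ customers wait. By (Sum), the ratio of All-k is then at most $18\gamma$.

For E-All-k, the inequalities (Lag) allow a constant value of $K$.

**Proposition 6.2** – $\Gamma_n(\text{E-All-k})\le160\gamma+4800$ for all $n\ge3$. A tour of cost at most $(160\gamma+4800)\,v(\text{E-All-k}_L)$ can be found in polynomial time.

*Proof:* Let $z$ be a rational optimal solution. It can be found in polynomial time because the model is compact. Take $K=4$, $J=0$ and

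$$\bar x_s=x_s+6\sum_{g=1}^N\min\Bigl\{1,\frac{n-g}{4m_s}\Bigr\}^2z^g.$$

Let $B$ be $s$-large. If $B$ contains the depot, its lag is zero. Otherwise let $b=|B|\ge4m_s$ and $m=N-h_{s-1}\le b/4$. Then

$$\binom{b-m}2\ge\frac12\cdot\frac{3b}4\cdot\frac b2\ge\frac{b^2}6.$$

Since $\binom{u+1}2\le u^2$ for $u\ge1$, the inequality (Lag) gives

$$\ell_{h_{s-1}}(B)\le6\sum_g\min\Bigl\{1,\frac{n-g}{4m_s}\Bigr\}^2z^g(\delta^+(B)).$$

By Proposition 4.1 c), $y_v(h_{s-1},h_s]\le\bar x_s(\delta^+(B))$ for every customer $v\notin B$. Adding over the stages proves (Cov).

To bound the cost of this cover, note that for every $w>0$,

$$\sum_sm_s\min\Bigl\{1,\frac w{4m_s}\Bigr\}^2=\sum_{m_s\le w/4}m_s+\sum_{m_s>w/4}\frac{w^2}{16m_s}\le\frac w2+\frac w2=w.$$

The quadratic coefficients of (Lag) are what make the second sum geometric. Taking $w=n-g$ and using (Sum), we obtain $\sum_sm_sc(\bar x_s)\le10\,\mathrm{cost}(z)$. Proposition 5.1 now gives a tour of cost at most $10\,(16\gamma+480)\,\mathrm{cost}(z)$. Δ

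## 7. Conclusion

We have determined, up to constant factors, the worst-case ratios of the models of Godinho et al. (2014) for the CTSP with asymmetric metric costs. Using all commodities makes the ratio finite, but it still grows like $\log n/\log\log n$. Circuit subproblems for all sets of up to $\sqrt n$ customers do not change this order. The linear ordering equalities make the ratio constant, because they imply an approximate form of the lifted subtour elimination constraints.

We have not tried to optimize the constant for E-All-k, and it is far too large to account for the small gaps observed in experiments. Its true value remains open. So does the least $r$, as a function of $n$, for which All(r) has a bounded ratio.

## References

H. Abeledo, R. Fukasawa, A. Pessoa and E. Uchoa, "The Time Dependent Traveling Salesman Problem: Polyhedra and Branch-Cut-and-Price Algorithm", SEA 2010, Lecture Notes in Computer Science 6049, 202–213, 2010.

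A. Asinowski, J. Cardinal, N. Cohen, S. Collette, T. Hackl, M. Hoffmann, K. Knauer, S. Langerman, M. Lasoń, P. Micek, G. Rote and T. Ueckerdt, "Coloring Hypergraphs Induced by Dynamic Point Sets and Bottomless Rectangles", WADS 2013. arXiv:1302.2426.

J. Blauth and R. Mousavi, "A Constant-Factor Approximation for Directed Latency", arXiv:2512.15473, 2025.

K. Chaudhuri, B. Godfrey, S. Rao and K. Talwar, "Paths, Trees, and Minimum Latency Tours", FOCS 2003.

G. Desaulniers, F. Lessard and A. Hadjar, "Tabu Search, Partial Elementarity, and Generalized k-Path Inequalities for the Vehicle Routing Problem with Time Windows", Transportation Science, 42, 387–404, 2008.

Z. Friggstad, M. R. Salavatipour and Z. Svitkina, "Asymmetric Traveling Salesman Path and Directed Latency Problems", SIAM Journal on Computing, 42, 2013. arXiv:0907.0726.

Z. Friggstad and C. Swamy, "A Constant-Factor Approximation for Directed Latency in Quasi-Polynomial Time", Journal of Computer and System Sciences, 2022. arXiv:1912.06198.

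M. T. Godinho, L. Gouveia and P. Pesneau, "Natural and Extended Formulations for the Time-Dependent Traveling Salesman Problem", Discrete Applied Mathematics, 164, 138–153, 2014.

A. Köhne, V. Traub and J. Vygen, "The Asymmetric Traveling Salesman Path LP Has Constant Integrality Ratio", Mathematical Programming, 183, 379–395, 2020.

V. Nagarajan and R. Ravi, "The Directed Minimum Latency Problem", APPROX 2008.

J. C. Picard and M. Queyranne, "The Time-Dependent Traveling Salesman Problem and Its Application to the Tardiness Problem in One-Machine Scheduling", Operations Research, 26, 86–110, 1978.

I. Post and C. Swamy, "Linear Programming-Based Approximation Algorithms for Multi-Vehicle Minimum Latency Problems", SODA 2015.

F. J. Soulignac, "Revisiting Branch-Cut-and-Price for the Minimum Latency Problem", arXiv:2612.39929, 2026.

O. Svensson, J. Tarnawski and L. Végh, "A Constant-Factor Approximation Algorithm for the Asymmetric Traveling Salesman Problem", Journal of the ACM, 67, Article 37, 2020.
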